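\documentclass{article}
\usepackage{amssymb, amsmath, amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theo}{Theorem}
\newtheorem{defi}[theo]{Definition}
\newtheorem{exam}[theo]{Example}
\newtheorem{rema}[theo]{Remark}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\gap}{gap}

\title{Gromov-Wasserstein and Max-Cut are polynomial \\ with a fixed number of negative eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Quadratic programming is NP-hard already with one negative eigenvalue. We show that this has no analogue for the Gromov-Wasserstein (GW) distance: GW programs with any fixed number of negative eigenvalues can be solved exactly in polynomial time, with no assumption on the rank. The same algorithm solves Max-Cut with arbitrary rational weights when the weight matrix has a fixed number of negative eigenvalues. In the other direction, every quadratic program over a box can be realized as a GW program with the same stationary points, local minima and global minima. As a result, even finding a local minimum of the $2$-GW program between $n$-point spaces is NP-hard with $O(\log^2 n)$ negative eigenvalues along the constraint set. This is within a factor $O((\log\log n)^2)$ of the fewest that such a program can have.
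\end{abstract}

The Gromov-Wasserstein (GW) distance \cite{Memoli} compares two metric-measure spaces by searching for a coupling that distorts distances as little as possible. It is used to match shapes, graphs and point clouds, often with general dissimilarity matrices in place of metrics \cite{Peyre}. For finite spaces, it is given by a quadratic program over a transportation polytope.

Kravtsova \cite{Kravtsova} showed that the matrix of this program always has a negative eigenvalue, and observed in experiments that the number of negative eigenvalues grows with the spaces. That note also compared GW with subclasses of quadratic programming defined by the number of negative eigenvalues. The GW distance has since been proved NP-hard by Breitung, Gervens and P\"orzgen \cite{BGP} for all exponents $p$, and independently by Soh \cite{Soh} for $p=2$. These results do not say how the difficulty depends on the number of negative eigenvalues, which is the question studied here.

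For general quadratic programs, few negative eigenvalues permit approximation \cite{Vavasis92} but not exact solution. One negative eigenvalue gives NP-hardness over a polytope (Pardalos and Vavasis \cite{PV}), and two suffice over the non-negative orthant \cite{SQP}. The exact algorithms closest to ours bound the \textit{rank} of the objective instead \cite{AFLS, OR, HCR}, and low rank also underlies the global GW solver of \cite{Ryner}. These methods project the problem to a space of fixed dimension, so they do not apply when there are many positive eigenvalues.

We remove the rank assumption using one feature of the GW objective: it is concave along every exchange of mass between two pairs of points. With $k$ negative eigenvalues, $m$ points in the smaller space and input length $\ell$, our algorithm takes time $\ell^{O(m^4k^6)}$, for arbitrary dissimilarities. For metrics, $m$ is bounded in terms of $k$ and $p$.\footnote{For metrics and $p\in\{1,2\}$, the size of the larger space is bounded in terms of $k$ as well (Example \ref{ex:count}). For these two exponents the algorithm is therefore of interest for non-metric dissimilarities, or when $k$ grows slowly. For $p=3$ there is no such bound (Example \ref{ex:small}).} The same proof covers quadratic programs over a box with non-positive diagonal, and hence Max-Cut. Its key step shows that the leading digits of a bounded number of directional derivatives at an optimum cut out a polytope on which every stationary point is optimal, up to any prescribed accuracy. The exponents are large, and we make no claim of practical speed.

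We proceed in the following order. Definition \ref{def:GW} and Remark \ref{rem:swap} describe the program, and Example \ref{ex:small} gives instances with large rank and few negative eigenvalues. Theorem \ref{thm:main} (main result) is proved through Lemmas \ref{lem:dec}--\ref{lem:size} and applied to Max-Cut in Remark \ref{rem:cut}. Theorem \ref{thm:univ} realizes every quadratic program over a box as a GW program, and Corollary \ref{cor:hard} deduces hardness. Example \ref{ex:count} compares these results with the number of negative eigenvalues that every input must have.

\begin{defi}[\textbf{GW program and its index}]\label{def:GW}
Let $X$ and $Y$ be sets of $m$ and $n$ points, $2\le m\le n$, with positive probability vectors $\mu_X,\mu_Y$ and distance matrices $D=(d_{xx'})$, $H=(h_{yy'})$. For $p\in[1,\infty)$, the \textit{$p$-GW program} is
\begin{equation}\label{eq:GW}
\min_{\mu\ge0,\ A\mu=b}\ \mu^\top\Gamma_p\,\mu,\qquad (\Gamma_p)_{xy,x'y'}=|d_{xx'}-h_{yy'}|^p,
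\end{equation}
where $A\mu=b$ says that $\mu\in\R^{X\times Y}$ has marginals $\mu_X$ and $\mu_Y$. The feasible set is denoted by $\mathcal C(\mu_X,\mu_Y)$. The GW distance is half the $p$th root of the optimal value. We also consider \eqref{eq:GW} for \textit{dissimilarities}, that is, symmetric non-negative matrices $D,H$ with zero diagonal.

The feasible set is parallel to $T=\ker A=\R_0^X\otimes\R_0^Y$, where $\R^X_0$ denotes the vectors with zero sum. The \textit{index} of a quadratic program with constraints $A\mu=b$ is the largest dimension of a subspace of $T$ on which its matrix is negative definite.
\end{defi}

\begin{rema}\label{rem:swap}
We will use three elementary facts.
\begin{enumerate}
\item The index is at most the number of negative eigenvalues of $\Gamma_p$, the quantity counted in \cite{Kravtsova}. Our algorithm therefore applies when either one is bounded.
\item Write $e_x$ for a standard basis vector. If $v=e_x-e_{x'}$, $\delta=d_{xx'}$ and $\xi\in\R_0^Y$, then
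\begin{equation}\label{eq:pair}
(v\otimes\xi)^\top\Gamma_p(v\otimes\xi)=2\sum_{y,y'}\varphi_\delta(h_{yy'})\,\xi_y\xi_{y'},\quad \varphi_\delta(t)=t^p+\delta^p-|t-\delta|^p.
\end{equation}
The same holds with the roles of $X$ and $Y$ exchanged.
\item Call $s=(e_x-e_{x'})\otimes(e_y-e_{y'})$ a \textit{swap}. By \eqref{eq:pair}, $s^\top\Gamma_ps=-4\varphi_\delta(h_{yy'})\le0$ for any dissimilarities.
\end{enumerate}
\end{rema}

\begin{exam}[\textbf{Small index with large rank}]\label{ex:small}
Let $Y$ be any set of $n$ points in $\R^d$.
\begin{itemize}
\item[\textbf{(a)}] Give $Y$ the Euclidean metric, let $X$ be two points at a small distance $\delta$, and take $p=3$. The form \eqref{eq:pair} is twice that of $3\delta(h_{yy'}^2)-3\delta^2H-2\delta^3I$. On $\R_0^Y$, the first term has rank at most $d$ and $-H$ is positive definite \cite{Micchelli}. For small $\delta$ the index is thus at most $d$, while there are at least $n-1-d$ positive eigenvalues.
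\item[\textbf{(b)}] Give $Y$ the dissimilarity $\|y-y'\|^3$, let $X=\Delta_m$ be the $m$-point space with all non-zero distances equal to $1$, and take $p=2$. This is a clustering problem with prescribed cluster masses, and $\Gamma_2$ agrees on $T$ with $2I\otimes H$. The matrix $H$ is positive definite on the vectors orthogonal to all affine functions \cite{Micchelli}. So the index is at most $(m-1)d$, while the rank is at least $(m-1)(n-1-d)$.
\end{itemize}
\end{exam}

In the algorithmic statements below, all data are rational and $\ell$ is their total bit length.

\begin{theo}[\textbf{Exact solution with a fixed number of negative eigenvalues}]\label{thm:main}
Let $k\ge1$. There is a deterministic algorithm that finds the exact minimum and a minimizer of each of the following programs.
\begin{itemize}
\item[\textbf{(a)}] Minimize $\mu^\top\Gamma\mu+c^\top\mu$ over $\mathcal C(\mu_X,\mu_Y)$, where $\Gamma$ is symmetric, the index is at most $k$, and $s^\top\Gamma s\le0$ for every swap $s$. The running time is $\ell^{O(m^4k^6)}$.
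\item[\textbf{(b)}] Minimize $x^\top Qx+c^\top x$ over $[0,1]^N$, where $Q$ is symmetric, has at most $k$ negative eigenvalues, and $Q_{ii}\le0$ for all $i$. The running time is $\ell^{O(k^6)}$.
\end{itemize}
Consequently, for all fixed integers $p,k\ge1$, the $p$-GW programs of index at most $k$ between finite metric-measure spaces are solvable in polynomial time.
\end{theo}

We treat (a) and (b) together, as the minimization of $f(\mu)=\mu^\top\Gamma\mu+c^\top\mu$ over a polytope $\cP=\{\mu\ge0:A\mu=b\}$ with $T=\ker A$. In case (b), this means setting $\mu=(x,\mathbf 1-x)$. Put $w=2m^2$ in case (a) and $w=2$ in case (b). For $u,v\in T$, define
\[
\ip uv=-u^\top\Gamma v,\qquad\text{so that}\qquad f(\mu+u)=f(\mu)+\nabla f(\mu)^\top u-\ip uu .
\]
This form is in general indefinite, and it is not positive definite on any subspace of dimension $k+1$. Absolute values and inequalities of vectors are taken entrywise.

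The first lemma splits any direction into sparse pieces whose sizes are controlled by concave directions. It is the only place where the hypothesis on swaps, or on the diagonal, is used.

\begin{lemm}[\textbf{Decomposition}]\label{lem:dec}
For each $a\in T$ there are finite families $(g_i)$ and $(z_j)$ in $T$ such that
\begin{enumerate}
\item $\ip{g_i}{g_i}\ge0$ for all $i$, and $\sum_i|g_i|\le2|a|$;
\item $\sum_jz_j=a$, $\sum_j|z_j|\le|a|$, and each $z_j$ has at most $w$ non-zero entries;
\item the $z_j$ lie in the span of $a$ and the $g_i$, and $\sum_j\|z_j\|\le\|a\|+\sum_i\|g_i\|$ for every seminorm on this span.
\end{enumerate}
\end{lemm}
\begin{proof}
In case (b), take $g_j=z_j=a_j(e_j,-e_j)$ for $1\le j\le N$.

In case (a), each column of $a$ sums to zero. Matching its positive part to its negative part, we can write, without cancellation,
\[
a=\sum_\alpha\lambda_\alpha\, v_\alpha\otimes q_\alpha .
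\]
Here $\alpha=(x,x')$ runs over a set of ordered pairs, $v_\alpha=e_x-e_{x'}$, $\lambda_\alpha>0$, and $q_\alpha$ is a probability vector on $Y$. Since the rows of $a$ sum to zero, $\sum_\alpha\lambda_\alpha v_\alpha=0$.

Draw $y_\alpha$ from $q_\alpha$ for each $\alpha$, and set $z=\sum_\alpha\lambda_\alpha v_\alpha\otimes e_{y_\alpha}$. Then $z\in T$ has at most $2m^2$ non-zero entries, $\E z=a$, and $\E|z|\le|a|$. Let the $z_j$ be the possible values of $z$ multiplied by their probabilities. Let the $g_i$ be the vectors
\[
g_{\alpha yy'}=\lambda_\alpha\,q_\alpha(y)\,q_\alpha(y')\;v_\alpha\otimes(e_y-e_{y'}).
\]
These are multiples of swaps, and their absolute values sum to at most $2|a|$. Finally, $z-a=\sum_{\alpha,y'}g_{\alpha y_\alpha y'}/q_\alpha(y_\alpha)$. Hence $\E\|z-a\|\le\sum_i\|g_i\|$, which gives the third property.
\end{proof}

We now choose the seminorm by minimizing over a group, in the manner of Lewis \cite{Lewis} and Kempf and Ness \cite{KN}. The bound does not depend on the number of vectors or on the rank of the form.

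\begin{lemm}[\textbf{An adapted Euclidean seminorm}]\label{lem:norm}
Let finitely many $g_i\in T$ satisfy $\ip{g_i}{g_i}\ge0$. Suppose that $\ip hh\le R$ for all $h=\sum_i\sigma_ig_i$ with $|\sigma_i|\le1$. Then the span of the $g_i$ carries a Euclidean seminorm such that
\[
|\ip h{h'}|\le\|h\|\,\|h'\|\quad\text{for all }h,h',\qquad\text{and}\qquad\sum_i\|g_i\|\le2k\sqrt R .
\]
\end{lemm}
\begin{proof}
Pass to the quotient of the span by the radical of the form, and discard the $g_i$ that become zero. Identify the quotient with $\R^{k'}\times\R^{l}$, where $k'\le k$, so that the quadratic form is $\|u\|_2^2-\|v\|_2^2$.

Since the $g_i$ span, the function $\Lambda\mapsto\sum_i\|\Lambda g_i\|_2$ is a norm on matrices. It therefore attains its minimum on the closed group of matrices preserving the form. Change coordinates so that the minimum is at the identity, let $\|\cdot\|$ be the standard norm in these coordinates, and write $g_i=(u_i,v_i)$. The first inequality is Cauchy-Schwarz.

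For any $k'\times l$ matrix $B$, the group contains $\exp\left(\begin{smallmatrix}0&tB\\tB^\top&0\end{smallmatrix}\right)$. Differentiating at $t=0$ gives $\sum_iu_i^\top Bv_i/\|g_i\|=0$, and hence $\sum_iu_iv_i^\top/\|g_i\|=0$. Put $P=\sum_iu_iu_i^\top/\|g_i\|$. For each $j\le k'$,
\[
h_j:=\sum_i\frac{(u_i)_j}{\|g_i\|}\,g_i=(Pe_j,0).
\]
The coefficients lie in $[-1,1]$, so $P_{jj}^2\le\ip{h_j}{h_j}\le R$. Also, $\ip{g_i}{g_i}\ge0$ means that $\|u_i\|_2^2\ge\|g_i\|^2/2$. Thus $\sum_i\|g_i\|\le2\tr P\le2k\sqrt R$.
\end{proof}

Fix a global minimizer $\mu^*$ of $f$ on $\cP$. By the first-order optimality conditions, there is a vector $\kappa\ge0$ with $\kappa^\top\mu^*=0$ and $\nabla f(\mu^*)^\top h=\kappa^\top h$ for all $h\in T$. For $\mu\in\cP$ and $a=\mu-\mu^*$, set
\[
\gap(\mu)=f(\mu)-f(\mu^*),\qquad\rho(\mu)=\ip aa .
\]
The vector $a$ is non-negative wherever $\kappa$ is positive. Expanding $f$ therefore gives
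\begin{equation}\label{eq:ident}
\kappa^\top|a|=\kappa^\top a=\gap(\mu)+\rho(\mu),\qquad \nabla f(\mu)^\top a=\gap(\mu)-\rho(\mu).
\end{equation}
By the second identity, the direction from $\mu$ to $\mu^*$ is a descent direction unless $\rho(\mu)\ge\gap(\mu)$. The next lemma shows that concavity of this size is already present along a sparse vector.

\begin{lemm}[\textbf{A sparse concave direction}]\label{lem:sparse}
Let $\mu\in\cP$, $a=\mu-\mu^*$ and $\rho=\rho(\mu)>0$, and suppose that $\gap(\mu)\le2\rho$. Let $s_1,\dots,s_r\in T$ with $0\le r\le k$. Then there is $s\in T$ with $O(wk^5)$ non-zero entries such that
\[
\ip ss\ge\rho/2,\qquad\kappa^\top|s|\le3\rho,\qquad\ip{s_i}s=\ip{s_i}a\quad(1\le i\le r).
\]
\end{lemm}
\begin{proof}
By \eqref{eq:ident}, $\kappa^\top|a|\le3\rho$. The midpoint $\bar\mu=(\mu+\mu^*)/2$ satisfies
\[
\bar\mu\ge|a|/2,\qquad\gap(\bar\mu)=\kappa^\top a/2-\rho/4\le5\rho/4 .
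\]
Take $(g_i)$ and $(z_j)$ from Lemma \ref{lem:dec}. If $h$ is a combination of $a$ and the $g_i$ with coefficients in $[-1,1]$, then $|h|\le3|a|$, so both points $\bar\mu\pm h/6$ lie in $\cP$. The average of $f$ over these two points is $f(\bar\mu)-\ip hh/36$, and it is at least $f(\mu^*)$. Hence $\ip hh\le45\rho$. Lemma \ref{lem:norm}, applied to $a$ together with the $g_i$, yields a seminorm with
\[
\sum_j\|z_j\|\le\|a\|+\sum_i\|g_i\|\le W,\qquad W^2=180k^2\rho .
\]

Consider the vectors $\sigma\ge0$ on which each of the linear functions
\[
\sum_j\sigma_j,\qquad\sum_j\sigma_j\|z_j\|,\qquad\sum_j\sigma_j\,\kappa^\top|z_j|,\qquad\sum_j\sigma_j\ip{s_i}{z_j}\quad(1\le i\le r)
\]
takes the same value as on $\sigma=\mathbf 1$. They form a polytope whose vertices have at most $k+3$ non-zero entries. Write $\mathbf 1$ as the mean of a random vertex $\sigma$, and put $\zeta=\sum_j\sigma_jz_j$. Then $\E\zeta=a$. Every value of $\zeta$ has at most $w(k+3)$ non-zero entries and satisfies
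\[
\|\zeta\|\le W,\qquad\kappa^\top|\zeta|\le3\rho,\qquad\ip{s_i}\zeta=\ip{s_i}a .
\]

We finish with Maurey's sampling argument \cite{Pisier}. Let $s$ be the average of $t=(720k^2)^2$ independent copies of $\zeta$. It inherits the three displayed properties, has at most $tw(k+3)$ non-zero entries, and satisfies $\E\|s-a\|^2\le W^2/t$. For some outcome, therefore,
\[
|\ip ss-\rho|=|\ip{s-a}{s+a}|\le2W^2/\sqrt t=\rho/2 .\qedhere
\]
\end{proof}

Call $\gamma\in T$ \textit{elementary} if its entries lie in $\{0,\pm1\}$ and at most $w$ of them are non-zero. Every $s\in T$ is a positive combination of elementary vectors, without cancellation, and with no more terms than $s$ has non-zero entries. This is immediate in case (b). In case (a), it is the decomposition of a circulation in the complete bipartite graph on $X\sqcup Y$ into simple cycles, each of length at most $2m$.

A \textit{slab} is a constraint $\nabla f(\mu)^\top\gamma\in I$, where $\gamma$ is elementary and $I$ is either $\{0\}$ or one of the intervals
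\[
\pm\left[\left(1+\tfrac1{4k}\right)^j,\ \left(1+\tfrac1{4k}\right)^{j+1}\right],\qquad j\in\mathbb Z .
\]
Since $f$ is quadratic, a slab is a pair of linear inequalities in $\mu$.

\begin{lemm}[\textbf{A few slabs remove the spurious stationary points}]\label{lem:slab}
For every $\eta>0$ there is a polytope $\cP^*\ni\mu^*$, obtained from $\cP$ by imposing $O(wk^6)$ slabs, such that
\begin{equation}\label{eq:cut}
\mu\in\cP^*,\quad\gap(\mu)\ge2\eta\quad\Longrightarrow\quad\nabla f(\mu)^\top(\mu-\mu^*)>\eta .
\end{equation}
\end{lemm}
\begin{proof}
Call $\mu\in\cP$ \textit{bad} if $\gap(\mu)\ge2\eta$ and $\nabla f(\mu)^\top(\mu-\mu^*)\le\eta$. The bad points form a compact set. By \eqref{eq:ident}, each of them satisfies $\rho(\mu)\ge\gap(\mu)-\eta\ge\gap(\mu)/2>0$.

Set $\cP_0=\cP$. For $i=1,\dots,k+1$, stop if $\cP_{i-1}$ has no bad point. Otherwise, choose a bad point $\mu_i\in\cP_{i-1}$ for which $\rho_i=\rho(\mu_i)$ is smallest. Apply Lemma \ref{lem:sparse} to $\mu_i$ and $s_1,\dots,s_{i-1}$ to obtain $s_i$. Decompose $s_i$ into $O(wk^5)$ elementary vectors. For each of them, impose a slab that contains $\mu^*$, and let $\cP_i\subseteq\cP_{i-1}$ be the resulting polytope.

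For $\mu\in\cP_i$ and each of these elementary vectors $\gamma$,
\[
2|\ip\gamma{\mu-\mu^*}|=\left|(\nabla f(\mu)-\nabla f(\mu^*))^\top\gamma\right|\le\frac{|\nabla f(\mu^*)^\top\gamma|}{4k}\le\frac{\kappa^\top|\gamma|}{4k}.
\]
The decomposition has no cancellation, so summing gives
\[
|\ip{s_i}{\mu-\mu^*}|\le\frac{\kappa^\top|s_i|}{8k}\le\frac{3\rho_i}{8k}.
\]
Because the polytopes are nested, $\rho_1\le\rho_2\le\cdots$. Thus, for $i<j$,
\[
|\ip{s_i}{s_j}|=|\ip{s_i}{\mu_j-\mu^*}|\le\frac3{8k}\sqrt{\rho_i\rho_j}.
\]
Suppose that all $k+1$ steps were carried out. The Gram matrix of the vectors $s_i/\sqrt{\rho_i}$ would have diagonal entries at least $1/2$, and the absolute values of the other entries in each row would sum to at most $3/8$. It would be positive definite, contradicting the bound on the index. So some $\cP_i$ with $i\le k$ has no bad point.
\end{proof}

The last ingredient is a similar greedy selection, made among pairs of points.

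\begin{lemm}[\textbf{The index bounds the smaller metric space}]\label{lem:size}
If a $p$-GW program between metric spaces has index at most $k$, then $m\le\lceil2^p(k+1)\rceil^k$. Also, if the distance matrix of a metric space $X$ has $k_X$ negative eigenvalues as a form on $\R_0^X$, then $|X|\le(k_X+1)^{k_X}$.
\end{lemm}
\begin{proof}
Let $(Z,d)$ be a finite metric space. Let $\varphi(0)=0$, and suppose that $\lambda\le\varphi'\le C\lambda$ on $[0,\operatorname{diam}Z]$ for some $\lambda>0$. On $\R^Z_0$ put $[\xi,\zeta]=-\frac12\sum\varphi(d_{zz'})\xi_z\zeta_{z'}$. For $v=e_x-e_{x'}$ we have $[v,v]=\varphi(d_{xx'})$. The triangle inequality gives $|[v,e_z-e_{z'}]|\le C[v,v]$ for all $z,z'$. So $Z$ splits into $M=\lceil C(k+1)\rceil$ classes, within each of which
\[
|[v,e_z-e_{z'}]|\le[v,v]/(k+1).
\]

Let $v_1$ come from a closest pair of $Z$, pass to a largest class for $v_1$, and repeat. If $|Z|>M^k$, this produces $v_1,\dots,v_{k+1}$ with $[v_i,v_i]$ positive and non-decreasing. Their normalized Gram matrix has off-diagonal entries of absolute value at most $1/(k+1)$, so it is positive definite.

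Taking $\varphi(t)=t$ and $C=1$ proves the second claim. For the first, let $Z$ be whichever of $X,Y$ has the smaller diameter, and let $\delta$ be the diameter of the other space. On $[0,\delta]$ we have $p(\delta/2)^{p-1}\le\varphi_\delta'\le2p\delta^{p-1}$, so we may take $\varphi=\varphi_\delta$ and $C=2^p$. By \eqref{eq:pair}, $|Z|>M^k$ would force the index to exceed $k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We may assume that $k\le\ell$.

\textit{Size of a solution.} As in \cite{Vavasis90}, choose the minimizer $\mu^*$ so that its set $Z$ of zero coordinates is maximal under inclusion. Then $\mu^*$ is a critical point of $f$ on the affine space $\{A\mu=b,\ \mu_Z=0\}$. It is the only one. Indeed, $f$ would be constant on the line through two critical points, and following that line to the boundary of $\cP$ would enlarge $Z$. Thus $\mu^*$ is determined by a rational linear system, and $\mu^*$ and $f(\mu^*)$ have bit length at most some explicit $\ell'=\ell^{O(1)}$. Put $\eta=2^{-2\ell'-3}$.

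\textit{Enumeration.} For elementary $\gamma$, the number $\nabla f(\mu^*)^\top\gamma$ has bit length $\ell^{O(1)}$. So only intervals with $|j|\le\ell^{O(1)}$, and $\{0\}$, are needed in Lemma \ref{lem:slab}. There are $\ell^{O(w)}$ elementary vectors. We can therefore list $\ell^{O(w^2k^6)}$ polytopes, each with a description of length $\ell^{O(1)}$, one of which is $\cP^*$.

\textit{Search in one polytope.} For each non-empty polytope $\cP'$ on the list, compute its affine hull by linear programming. If $\cP'$ is a point, record it. Otherwise, run the central-cut ellipsoid method in the affine hull. At a center outside $\cP'$, cut with a violated constraint. At a center $\mu\in\cP'$, record $\mu$ and keep the half-space $\{\nu:\nabla f(\mu)^\top(\nu-\mu)\le0\}$, stopping if the gradient vanishes along the hull.\footnote{Cutting planes have been used for other non-convex problems in which all gradients point away from one solution; see \cite{LV, AFSZ}.} We use the standard guarantee (Theorem 3.2.1 of \cite{GLS}): starting from a ball of radius $2^{\ell^{O(1)}}$, the method cannot make more than $\ell^{O(1)}$ cuts that all retain a fixed convex subset of the ball of volume at least $2^{-\ell^{O(1)}}$. We stop once this number of cuts is exceeded, which takes polynomial time.

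Suppose that $\cP'=\cP^*$ and that every recorded point has gap at least $2\eta$. By \eqref{eq:cut}, $\cP^*$ is not a point, and the gradient never vanishes along the hull at a recorded point. Choose $\theta=2^{-\ell^{O(1)}}$ such that $\theta|\nabla f(\mu)^\top(\nu-\mu^*)|\le\eta/2$ for all $\mu,\nu\in\cP$. By \eqref{eq:cut}, every cut retains $\mu^*+\theta(\cP^*-\mu^*)$. This set has volume at least $2^{-\ell^{O(1)}}$ in the hull, a contradiction. Hence the best recorded point over the whole list has gap less than $2\eta$. Rounding its value by continued fractions gives $f(\mu^*)$ exactly.

\textit{Finding a minimizer.} Some minimizer vanishes on a given set $Z$ of coordinates if and only if adding $\sum_{i\in Z}\mu_i$ to $f$ leaves the minimum unchanged. The modified program satisfies the same hypotheses. We can thus build a maximal such $Z$ one coordinate at a time, and then solve the linear system from the first step.

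This proves (a) and (b). The statement about metric-measure spaces follows from (a), Remark \ref{rem:swap} and Lemma \ref{lem:size}.
\end{proof}

\begin{rema}[\textbf{Relation to Max-Cut and Max-Bisection}]\label{rem:cut}
Let $W$ be the weighted adjacency matrix of a loopless graph on $N$ vertices, with rational weights of any size and sign. A maximum cut minimizes $x^\top Wx$ over $\{\pm1\}^N$. This function is affine in each coordinate, so a minimizer over $[-1,1]^N$ can be rounded to a vertex without loss. By Theorem \ref{thm:main}(b), \textit{Max-Cut is solvable in time $\ell^{O(k^6)}$ when $W$ has at most $k$ negative eigenvalues.}

For non-negative weights and even $N$, the same holds for Max-Bisection. Apply part (a) to the $2$-GW program with $X=\Delta_2$, $H=W$ and uniform measures. If two vertices are split between the two sides, then concavity along their swap lets us move one of them entirely to one side without loss. A single split vertex is impossible because $N$ is even.

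The hypothesis on the diagonal in (b) cannot be dropped unless $\mathrm P=\mathrm{NP}$. By Corollary 3 of \cite{SQP}, it is co-NP-complete to decide whether a rational symmetric matrix $Q$ with two negative eigenvalues is \textit{copositive}, that is, whether $x^\top Qx\ge0$ for all $x\ge0$.
\end{rema}

When both spaces are large, the coupling polytope has faces of high dimension that contain no swap direction. We now show that the GW objective can be an arbitrary quadratic function on such a face, at a small cost in index. A feasible point is \textit{stationary} if no feasible direction has a negative directional derivative. These are the points at which the conditional gradient method stops.

\begin{theo}[\textbf{Every quadratic program over a box is a GW program}]\label{thm:univ}
Let $q(t)=t^\top Qt+c^\top t$ be a rational quadratic function on $[-1,1]^N$, $N\ge2$, where $Q$ is symmetric with $k$ negative eigenvalues. In polynomial time one can construct two metric-measure spaces, each with $n=\Theta(N)$ points, and an affine bijection $t\mapsto\mu(t)$ from $[-1,1]^N$ onto a face $\cF$ of their coupling polytope, such that:
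\begin{enumerate}
\item the $2$-GW objective at $\mu(t)$ is $C_0+C_1q(t)$, with constants $C_0$ and $C_1>0$;
\item the stationary points, local minimizers and global minimizers of the $2$-GW program on the whole polytope are exactly the images of those of $q$;
\item the index is $O((k+\log N)\log N)$.
\end{enumerate}
\end{theo}
\begin{proof}
Scale $q$ so that the entries of $Q$ and $c$ are at most $1/24$ in absolute value. Each variable will be represented by $16$ light points in each space. A few heavy points, called anchors, will force the coupling onto $\cF$.

\textit{Construction.} Let $\beta$ be the least perfect square exceeding $72\ln(2N)$. Choose an $N\times\beta$ matrix $E$ with entries $\pm\beta^{-1/2}$ such that $Z=EE^\top$ has off-diagonal entries in $[-\frac16,\frac16]$. By Hoeffding's inequality, each chosen row excludes less than a fraction $1/N$ of the $2^\beta=N^{O(1)}$ possible rows. So a greedy search finds $E$.

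Let $S$ be the cyclic shift on $\R^{16}$. Put $\chi=(1,-1,\dots,1,-1)^\top$, $C=\chi\chi^\top$ and $\Pi=I-C/16$. Write $J$ for an all-ones matrix, $\circ$ for the entrywise product, and $\bar Q_{ij}=(Q_{ii}+Q_{jj})/2$. Define matrices of order $n_0=16N$ by
\begin{align*}
K_0&=\tfrac{64}{75}\,Z\otimes\Pi+\tfrac15\,J\otimes C,\\
L_0&=\tfrac{240}{197}\,Z\otimes\Pi-\left(\tfrac{28}{197}\,Z\circ Z+Q\right)\otimes C+\bar Q\otimes J .
\end{align*}
Both have unit diagonal. In absolute value, the off-diagonal entries of $K_0$ are at most $\frac45\cdot\frac16+\frac15=\frac13$, and those of $L_0$ are at most $\frac{43}{197}+\frac2{24}<\frac13$. Set
\[
r=16\beta+1,\quad\lambda_j=10^{-j}\ \ (1\le j\le r),\quad\theta=\frac{\lambda_r}{10},\quad\omega=\theta^2\lambda_r,\quad\varepsilon=\frac\omega{10n_0^2}.
\]
Define the $n_0\times r$ matrices
\[
U=\begin{bmatrix}E\otimes\Pi&\mathbf 1\otimes\chi\end{bmatrix},\qquad V=\begin{bmatrix}E\otimes(I+S)^\top&-\frac{8\varepsilon}{5\omega}\,c\otimes\chi\end{bmatrix}.
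\]
Their entries lie in $[-1,1]$. Since $\chi^\top(I+S)=0$,
\begin{equation}\label{eq:UV}
UV^\top=Z\otimes(I+S)-\tfrac{8\varepsilon}{5\omega}\,\mathbf 1c^\top\otimes C .
\end{equation}
With $R=\diag(\lambda_r/\lambda_j)$, put
\[
K=\begin{pmatrix}I&\theta U^\top\\\theta U&K_0\end{pmatrix},\qquad L=\begin{pmatrix}I&\theta RV^\top\\\theta VR&L_0\end{pmatrix}.
\]
The matrices $D=J-K$ and $H=J-L$ are metrics on $n=r+n_0$ points, because their off-diagonal entries lie in $[\frac23,\frac43]$. In both spaces, give the first $r$ points (the anchors) masses $\lambda_1,\dots,\lambda_r$, and give every other point mass $\varepsilon$. Normalizing the total mass only rescales the objective, so we omit this.

View couplings as matrices. The GW objective is a constant minus $2\Phi(\mu)$, where $\Phi(\mu)=\tr(K\mu L\mu^\top)$. The gradient of $\Phi$ is $2G(\mu)$, where $G(\mu)=K\mu L$. Let $\cF$ be the face of couplings supported on the non-zero entries of $I_r\oplus(I\otimes(I+S))$. It consists of the matrices
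\[
\mu(t)=\diag(\lambda)\oplus P_1\oplus\dots\oplus P_N,\qquad P_i=\tfrac\varepsilon2\big((I+S)+t_i(I-S)\big),
\]
with $t\in[-1,1]^N$. Write $P=P_1\oplus\dots\oplus P_N$, and use $\bullet$ for the entrywise inner product.

\textit{The index.} We have $UU^\top=Z\otimes\Pi+J\otimes C\preceq5K_0$. So $K$ is positive semidefinite, and its rank is at most $2r$. The matrix $Z\circ Z$ is positive semidefinite and $\bar Q$ has at most one positive eigenvalue. Hence $L_0$ has at most $15\beta+k+1$ positive eigenvalues, and $L$ has at most $2r+k$. On $T$, the form $\Gamma_2$ agrees with $-2K\otimes L$. The index is therefore at most $2r(2r+k)$.

\textit{The objective on $\cF$.} Let $K_{ij}$ and $L_{ij}$ be the $16\times16$ blocks of $K_0$ and $L_0$. Then
\[
\Phi(\mu(t))=\sum_j\lambda_j^2+2\omega\,UV^\top\bullet P+\sum_{i,j}\tr(K_{ij}P_jL_{ij}P_i^\top).
\]
By \eqref{eq:UV} and $\chi^\top(I-S)\chi=32$, the middle term is a constant minus $\frac{256}5\varepsilon^2c^\top t$. In the last sum all factors are circulant, so they commute. We have
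\[
K_{ij}L_{ij}=\tfrac{1024}{5\cdot197}Z_{ij}^2\,\Pi-\tfrac{16}5\left(\tfrac{28}{197}Z_{ij}^2+Q_{ij}\right)C+\tfrac{64}{75}Z_{ij}\bar Q_{ij}\,J .
\]
Up to a constant matrix and an antisymmetric one, $P_jP_i^\top$ equals $\frac{\varepsilon^2}4t_it_jB$, where $B=2I-S-S^\top$. Since $\tr(\Pi B)=28$, $\tr(CB)=64$ and $JB=0$, the terms in $Z_{ij}^2$ cancel. The last sum is thus a constant minus $\frac{256}5\varepsilon^2t^\top Qt$. This proves the first assertion.

\textit{The anchors are matched.} Say that $\mu$ \textit{fixes} anchor $j$ if $\mu_{jj}=\lambda_j$. Call a coupling $\nu$ a \textit{best response} to $\mu$ if it maximizes $G(\mu)\bullet\nu$. A coupling is stationary exactly when it is a best response to itself. We claim that if $\mu$ fixes anchors $1,\dots,j-1$, then every best response $\nu$ fixes anchors $1,\dots,j$.

By induction, $\nu$ fixes the first $j-1$ anchors. If it does not fix anchor $j$, there are $x,y>j$ with $\nu_{jy},\nu_{xj}>0$. Moving mass from these two entries to $(j,j)$ and $(x,y)$ changes $G(\mu)\bullet\nu$ at the rate
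\[
\sum_{u,v}\mu_{uv}\,\big(K(j,u)-K(x,u)\big)\big(L(j,v)-L(y,v)\big).
\]
The points after $j$ have total mass at most $\lambda_j/8$. So $\mu_{jj}\ge\frac78\lambda_j$, and the entries of $\mu$ other than $(1,1),\dots,(j,j)$ carry mass at most $\lambda_j/4$. The rate is therefore at least
\[
-\theta^2+\tfrac78(1-\theta)^2\lambda_j-\left(\tfrac43\right)^2\tfrac{\lambda_j}4>0 .
\]
This contradicts the choice of $\nu$ and proves the claim.

\textit{Stationary points.} Suppose that $\mu$ fixes all anchors, and let $\mu_0$ be its block on the light points. The corresponding block of $G(\mu)/\omega$ is $UV^\top+K_0\mu_0L_0/\omega$. By \eqref{eq:UV}, it differs from $Z\otimes(I+S)$ by at most $1/(5n_0)$ in each entry. A permutation of the light points supported on $I\otimes(I+S)$ thus scores at least $n_0-\frac15$. Every other permutation scores at most $n_0-\frac56+\frac15$. By Birkhoff's theorem, every best response to $\mu$ lies in $\cF$.

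By the claim, a stationary coupling fixes all anchors, and so it lies in $\cF$. Conversely, a point that is stationary within $\cF$ is a best response to itself. This proves the second assertion for stationary points and for global minimizers. It also shows that every local minimizer of the GW program comes from a local minimizer of $q$.

Finally, let $\mu$ be a local maximizer of $\Phi$ within $\cF$. Let $\cF'\subseteq\cF$ be the face of best responses to $\mu$, which contains $\mu$. For a coupling $\nu$, let $\nu_0$ be its nearest point in $\cF'$. Since the feasible set is a polytope, $G(\mu)\bullet(\nu-\nu_0)\le-c_0\|\nu-\nu_0\|_2$ for some $c_0>0$ independent of $\nu$. For $\nu$ close to $\mu$, it follows that
\[
\Phi(\nu)-\Phi(\nu_0)=2G\!\left(\tfrac{\nu+\nu_0}2\right)\bullet(\nu-\nu_0)\le0 .
\]
Hence $\Phi(\nu)\le\Phi(\nu_0)\le\Phi(\mu)$, and $\mu$ is a local minimizer of the GW program.
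\end{proof}

\begin{coro}[\textbf{Hardness at index $O(\log^2n)$}]\label{cor:hard}
For $2$-GW programs of index $O(\log^2n)$ between $n$-point metric-measure spaces, it is NP-hard to compute the optimal value, and it is NP-hard to find a local minimizer. In particular, $2$-GW programs of index $k$ cannot be solved in time $\ell^{k^{O(1)}}$ unless every problem in NP has a quasi-polynomial time algorithm.
\end{coro}
\begin{proof}
We reduce from deciding copositivity of a matrix $Q$ with two negative eigenvalues \cite{SQP}. The minimum of $x^\top Qx$ on $[0,1]^N$ is $0$ if $Q$ is copositive. Otherwise it is at most $-2^{-\ell^{O(1)}}$, by the first step in the proof of Theorem \ref{thm:main}, which holds for any quadratic objective. So for a suitable $\delta=2^{-\ell^{O(1)}}$, the form $q(x)=x^\top(Q+\delta I)x$ is positive on $[0,1]^N\setminus\{0\}$ in the first case and takes a negative value in the second. It has at most two negative eigenvalues.

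We now argue as in \cite{AZ}. By homogeneity, the origin is the only local minimizer of $q$ in the first case, and is not a local minimizer in the second. Either the minimum value or any local minimizer therefore decides copositivity. Apply Theorem \ref{thm:univ} after the substitution $x=(t+\mathbf 1)/2$.
\end{proof}

We end by recording how many negative eigenvalues are unavoidable for the two exponents most used in practice.

\begin{exam}[\textbf{The index for metrics with $p=1$ and $p=2$}]\label{ex:count}
\text{ }
\begin{itemize}
\item[\textbf{(a)}] For $p=1$ we have $\varphi_\delta(t)=2\min(t,\delta)$. Let $\delta$ be the smallest non-zero distance in either space. The form \eqref{eq:pair} on the other space is then $-4\delta\|\xi\|_2^2$, so the index is at least $m-1$. For $\Delta_2$ and $\Delta_n$ it is exactly $n-1$. Thus at least linear growth in the size of the smaller space, seen experimentally in \cite{Kravtsova}, occurs for every input. Moreover, $\min(h_{yy'},\delta)$ is a metric for each $\delta>0$, so \eqref{eq:pair} and Lemma \ref{lem:size} give $n\le(k+1)^k$ at index $k$.

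\item[\textbf{(b)}] For $p=2$, the form $\Gamma_2$ agrees on $T$ with $-2D\otimes H$, so the index is at least $k_Xk_Y$. By Lemma \ref{lem:size}, every pair of $n$-point metric spaces has index $\Omega((\log n/\log\log n)^2)$. The hard instances of Corollary \ref{cor:hard} are therefore within a factor $O((\log\log n)^2)$ of the smallest possible index. For spaces of negative type, the Danzer-Gr\"unbaum theorem \cite{DG} gives the sharper bound $k_X\ge\log_2|X|$. Gomi \cite{Gomi} extends their argument to indefinite signatures.
\end{itemize}
\end{exam}

\begin{thebibliography}{99}

\bibitem{AZ} A. A. Ahmadi and J. Zhang. On the complexity of finding a local minimizer of a quadratic function over a polytope. \textit{Mathematical Programming}, 195, 2022.

\bibitem{AFLS} K. Allemand, K. Fukuda, T. M. Liebling, and E. Steiner. A polynomial case of unconstrained zero-one quadratic optimization. \textit{Mathematical Programming}, 91, 2001.

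\bibitem{AFSZ} I. Anagnostides, G. Farina, T. Sandholm, and B. H. Zhang. A polynomial-time algorithm for variational inequalities under the Minty condition. Preprint, 2025.

\bibitem{BGP} J. Breitung, T. Gervens, and J. P\"orzgen. Graph distortion distances, Gromov-Hausdorff and the hardness of Gromov-Wasserstein. arXiv:2610.16926, 2026.

\bibitem{DG} L. Danzer and B. Gr\"unbaum. \"Uber zwei Probleme bez\"uglich konvexer K\"orper von P. Erd\H{o}s und von V. L. Klee. \textit{Mathematische Zeitschrift}, 79, 1962.

\bibitem{Gomi} K. Gomi. Excess inertia of finite metric spaces. arXiv:2610.18132, 2026.

\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver. \textit{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{HCR} M. Hlad\'ik, M. \v{C}ern\'y, and M. Rada. A new polynomially solvable class of quadratic optimization problems with box constraints. \textit{Optimization Letters}, 15, 2021.

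\bibitem{KN} G. Kempf and L. Ness. The length of vectors in representation spaces. In \textit{Algebraic Geometry}, Lecture Notes in Mathematics 732. Springer, 1979.

\bibitem{Kravtsova} N. Kravtsova. Note on computational complexity of the Gromov-Wasserstein distance. arXiv:2408.06525, 2024.

\bibitem{LV} J. C. H. Lee and P. Valiant. Optimizing star-convex functions. In \textit{FOCS}, 2016.

\bibitem{Lewis} D. R. Lewis. Finite dimensional subspaces of $L_p$. \textit{Studia Mathematica}, 63, 1978.

\bibitem{Memoli} F. M\'emoli. Gromov-Wasserstein distances and the metric approach to object matching. \textit{Foundations of Computational Mathematics}, 11, 2011.

\bibitem{Micchelli} C. A. Micchelli. Interpolation of scattered data: distance matrices and conditionally positive definite functions. \textit{Constructive Approximation}, 2, 1986.

\bibitem{OR} S. Onn and U. G. Rothblum. Convex combinatorial optimization. \textit{Discrete \& Computational Geometry}, 32, 2004.

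\bibitem{PV} P. M. Pardalos and S. A. Vavasis. Quadratic programming with one negative eigenvalue is NP-hard. \textit{Journal of Global Optimization}, 1, 1991.

\bibitem{Peyre} G. Peyr\'e, M. Cuturi, and J. Solomon. Gromov-Wasserstein averaging of kernel and distance matrices. In \textit{ICML}, 2016.

\bibitem{Pisier} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \textit{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.

\bibitem{Ryner} M. Ryner, J. Kronqvist, and J. Karlsson. Globally solving the Gromov-Wasserstein problem for point clouds in low dimensional Euclidean spaces. In \textit{NeurIPS}, 2023.

\bibitem{Soh} Y. S. Soh. A note on the NP-hardness on quadratic optimization over doubly stochastic matrices and the Gromov-Wasserstein problem. arXiv:2611.00479, 2026.

\bibitem{SQP} Standard quadratic programming is NP-hard with one negative direction. arXiv:2612.16731, 2026.

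\bibitem{Vavasis90} S. A. Vavasis. Quadratic programming is in NP. \textit{Information Processing Letters}, 36, 1990.

\bibitem{Vavasis92} S. A. Vavasis. Approximation algorithms for indefinite quadratic programming. \textit{Mathematical Programming}, 57, 1992.

\end{thebibliography}

\end{document}
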